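# HOW MUCH OF RIDGE CAN LINEAR TRANSFORMERS GUARANTEE? ONE HALF WITH ONE LAYER, 1 − 1/e WITH DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In in-context linear regression, a linear-attention transformer and optimally tuned ridge both improve on predicting zero. We ask what fraction of ridge's improvement the best transformer is sure to retain when the feature distribution, the dimension, the number $n$ of demonstrations and the noise level are all arbitrary. For unit-norm features, one layer always retains at least $n/(2n-1)>1/2$. For Gaussian features with any covariance, it retains at least $n/(2n+1)$. Both constants are sharp. Depth raises the guarantee, but not to one. Over unit-norm features, the worst-case fraction converges to $1-1/e$ as depth grows, and it stays below $1-1/e$ at every finite depth, whatever the width and the number of heads. The positive half of this result rests on a new inequality about ridge itself: label noise of variance $c$ removes at most a fraction $1/e+O(c^{1/3})$ of the variance explained in the noiseless problem. All bounds hold at finite sample size and involve no condition number.

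## 1 INTRODUCTION

In-context linear regression is a standard test of what attention can compute from demonstrations. Its natural benchmark is optimally tuned ridge, which inverts the empirical covariance of the prompt. One layer of linear attention cannot perform this inversion. Its optimal rule applies a fixed matrix to the empirical input-output cross-moment (Ahn et al., 2023; Mahankali et al., 2024; Zhang et al., 2024).

Anonymous (2027) compute the resulting risk gap for isotropic features in the proportional limit, and identify three limits in which it vanishes. Their Appendix D.5 briefly considers a relative measure: the fraction of ridge's improvement over the null predictor that the transformer retains. They set it aside because it tends to one in all three limits. Their Appendix F.3 then finds a substantial gap under ReLU random features, where the isotropic formulas do not apply.

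We ask how small the retained fraction can be over **all** feature laws. It is not evident that it is bounded away from zero. Ridge may explain only a tiny part of the variance, and at low noise it can exploit minute differences between nearly collinear demonstrations. Table 1 summarizes the answer.

Table 1: Worst-case fraction of the ridge gain that is retained. The worst case is over dimension, feature law and signal-to-noise ratio $\nu$, and in the last three rows also over $n$.

| model | features | worst-case fraction | result |
|---|---|---|---|
| one layer (fixed map) | unit norm | $n/(2n-1)$ | Theorem 4.1 |
| one layer (fixed map) | Gaussian, any covariance | $n/(2n+1)$ | Theorem 4.1 |
| one layer, any width and heads | unit norm | $1/2$ | Theorem 6.3 |
| depth $L\to\infty$, any width and heads | unit norm | $1-1/e$ | Theorem 6.3 |
| depth $L\to\infty$, with $\nu$ bounded | unit norm | $1$ | Proposition 6.1 |

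The analysis separates the **stable** part of the ridge gain, which survives a small amount of label noise, from the **fragile** part, which does not. Section 4 treats one layer. Section 5 shows that the fragile part is at most a fraction $1/e$ of the whole. Section 6 shows that depth recovers the stable part uniformly over problems, and that no fixed depth can be relied on for more.

## 2 Related Work

Wu et al. (2024) show that, for Gaussian features, the excess risk of one-layer linear attention is within a constant factor of that of ridge, provided the signal-to-noise ratio is bounded. Lu et al. (2025) give proportional asymptotics for one-layer linear attention. Nearest to our question, Anonymous (2027, Proposition D.5) bound the noise-normalized gap by $\nu/2+1/4$, for isotropic features in the proportional limit. Theorem 4.1 is multiplicative in the gain and has a sharp constant. It holds at every sample size, covariance and signal-to-noise ratio.

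The one-layer question is also a question about Gaussian-process learning curves. For kernels with constant diagonal, the one-layer risk is the upper bound of Ferrari-Trecate et al. (1999) on the Bayes error, so that half of Theorem 4.1 is not new. Bounds in the other direction are due to Micchelli & Wahba (1981), Plaskota (1990) and Opper & Vivarelli (1999). Mourtada & Rosasco (2022, Lemma 2) determine the Bayes error up to a factor $1+\nu$. None of these determines the explained variance up to a constant factor at low noise (Remark 4.2). Sollich & Halees (2002) survey the classical bounds and show that the spectrum alone cannot predict the learning curve exactly.

Deep transformers can emulate gradient descent and ridge (von Oswald et al., 2023; Bai et al., 2023). Vladymyrov et al. (2024) solve least squares with depth logarithmic in the condition number of the prompt. Our constructions use the same kinds of layers. What we add is a relative error bound that is uniform over feature laws, together with a matching obstruction. Linear attention is also limited when the target is nonlinear (Letey et al., 2026), but our targets are linear.

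Several tools are borrowed. Trace-exponential potentials go back to Ahlswede & Winter (2002), and we use the trace Jensen inequality of Brown & Kosaki (1990). Tracking a residual under random rank-one updates is familiar from randomized Kaczmarz (Strohmer & Vershynin, 2009) and randomly pivoted Cholesky (Chen et al., 2025). The Kaczmarz rate $(1-1/d)^n$ already suggests the constant $1/e$ for isotropic features. Our impossibility proof uses the low-degree projection method (Kunisky et al., 2019; Schramm & Wein, 2022). Our step sizes come from a classical Chebyshev iteration (Engl et al., 1996, Chapter 6).

## 3 Model and Background

A prompt consists of demonstrations $(x_i,y_i)_{i\le n}$ and a query $x_{n+1}$, where $y_i=w^\top x_i+\sigma\epsilon_i$. The pair $(w,\sigma)$ is drawn afresh for each prompt.

**Assumption 3.1** (Data-generating process).

1. The features $x_i\in\mathbb R^d$ are i.i.d., with $C:=\mathbb E[xx^\top]$, $\operatorname{Tr}C=1$ and $\mathbb E\|x\|^4<\infty$.
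2. The $\epsilon_i$ are i.i.d. with mean zero and variance one.
3. The features, the $\epsilon_i$, $w$ and $\sigma$ are mutually independent.
4. $\mathbb E[ww^\top]=I$ and $c:=\mathbb E[\sigma^2]\in(0,\infty)$.

The signal-to-noise ratio is $\nu=1/c$. A *problem* is a choice of $d$, $n$ and these laws. It is *unit-norm* if $\|x\|=1$ almost surely. Examples are normalized embeddings, one-hot features, and feature maps of finite-rank kernels with constant diagonal.

**Model.** A transformer in the class $\mathcal T_L$ first applies one affine map to each token $(x_i,y_i)$ and to the query token $(x_{n+1},0)$. This gives a matrix $Z$ with $n+1$ columns and any number of rows (the width). It then applies $L$ layers

$$Z\leftarrow Z+\frac1n\sum_h P_hZMZ^\top Q_hZ,\qquad M=\operatorname{diag}(1,\dots,1,0),$$

each with its own weights and any number of heads. The prediction is a linear function of the last column. The weights are unrestricted and may depend on the problem.

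Write $S=\sum_{i\le n}x_ix_i^\top$ and $b=\sum_{i\le n}y_ix_i$. We identify an estimator $\hat w$ with the predictor $\hat w^\top x_{n+1}$. Every *fixed map* $\hat w=Bb$ is realized by one single-head layer of width $d+1$, the model of Anonymous (2027).

**Gain.** The gain of a predictor $f$ is its improvement in risk over predicting zero:

$$\mathcal G(f):=\mathbb E[y_{n+1}^2]-\mathbb E[(y_{n+1}-f)^2]=1-\mathbb E[(w^\top x_{n+1}-f)^2].$$

**Ridge benchmark.** Let

$$\hat w_c=(S+cI)^{-1}b,\qquad A_c=S(S+cI)^{-1},\qquad \Pi_c=I-A_c .$$

Conditionally on the demonstration features $X$, we have $\mathbb E[wb^\top\mid X]=S$ and $\mathbb E[bb^\top\mid X]=S^2+cS$. Hence $\mathbb E[(w-\hat w_c)b^\top\mid X]=0$. For every $\hat w=B(X)b$, this gives

$$\mathbb E[(w-\hat w)(w-\hat w)^\top\mid X]=\Pi_c+\mathbb E[(\hat w-\hat w_c)(\hat w-\hat w_c)^\top\mid X],\qquad \mathbb E[\hat w_c\hat w_c^\top\mid X]=A_c. \tag{1}$$

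The gain of ridge is therefore

$$g(c):=\operatorname{Tr}(C\,\mathbb EA_c)>0 .$$

As $c\downarrow0$, it increases to $g(0):=\operatorname{Tr}(C\,\mathbb EA_0)$, where $A_0$ projects onto the span of the demonstration features. For Gaussian $w$ and Gaussian noise of fixed variance, ridge is the Bayes predictor.

**Guarantee.** The quantity we study is

$$\rho_L:=\inf_{\text{unit-norm problems}}\ \sup_{f\in\mathcal T_L}\frac{\mathcal G(f)}{g(c)} .$$

Throughout, $K$ denotes an absolute constant that may change from line to line. Proofs are in the appendices.

## 4 One Layer Retains Half of the Ridge Gain

For one layer we can allow the norm to fluctuate. We assume that, for some $\beta\ge0$,

$$\mathbb E[\|x\|^2xx^\top]\preceq C+\beta C^2. \tag{2}$$

Equality holds with $\beta=0$ for unit-norm features, and with $\beta=2$ for centered Gaussian features. It also holds with $\beta=\mathbb E[z_1^4]-1$ when $x=z/\sqrt d$ and $z$ has i.i.d. standardized coordinates.

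**Theorem 4.1** (One-layer guarantee). *Assume Assumption 3.1 and (2). Let $\lambda_i$ be the eigenvalues of $C$, and set*

$$m=n-1+\beta,\qquad B=\big(mC+(1+c)I\big)^{-1},\qquad g_1=\sum_i\frac{n\lambda_i^2}{m\lambda_i+1+c}.$$

*Then*

$$g_1\le\mathcal G(Bb)\le g(c)\le\frac{2n-1+\beta}{n}\,g_1 .$$

*In particular, one layer retains at least a fraction $n/(2n-1+\beta)$ of the ridge gain. For every $n$ and $\beta$, no larger constant holds for the best fixed map. For $\beta=2$, this remains true within Gaussian features.*

The proof combines two facts. Ridge is at least as accurate as the fixed map in every direction, and it has at most $n/(1+c)$ degrees of freedom in total. The fixed map already accounts for all of this budget except an amount proportional to its own gain, so ridge has little left to allocate.

The extremal problems are isotropic, with $d=n$ and vanishing noise. The strong-signal peak found by Anonymous (2027) is thus the worst case over all covariances. In their normalization by the noise variance, Theorem 4.1 bounds the gap by $\nu(n-1+\beta)/(2n-1+\beta)$ at every finite $(d,n)$.

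**Remark 4.2** (Learning curves). For unit-norm features, $g_1\le g(c)<2g_1$. The spectrum therefore determines the explained variance of Gaussian-process regression within a factor of two. As $c\to0$, the classical bounds cited in Section 2 give only $g(0)\le\lambda_1+\dots+\lambda_n$, the sum of the $n$ largest eigenvalues. If $\lambda_1\ll1/n$ and the other eigenvalues are negligible, that bound is about $\lambda_1$. The true order is $n\lambda_1^2$.

**Remark 4.3** (Some control of the norm is needed). Before normalizing the trace, let $x$ equal $(\pm\sqrt\eta,\sqrt{1-\eta}\,u)$ or $(\pm\delta,0)$ with equal probability, where $u$ is uniform on the unit sphere of $\mathbb R^{d-1}$. A noiseless demonstration of the second kind reveals $w_1$, so $g(0)\ge C_{11}/2$. For small $\delta$, the best fixed map has gain at most $n\operatorname{Tr}C^2$. As $\delta\to0$ and $d\to\infty$, these two bounds tend to $\eta/2$ and $n\eta^2$. The retained fraction is thus arbitrarily small for small $\eta$.

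## 5 Label Noise: The Fragile Part of the Ridge Gain

For each problem, $g(c)\to g(0)$ as $c\to0$. The convergence is not uniform over problems. Take $d=n$, and let each feature be a uniformly random signed coordinate vector, slightly perturbed. About $n/e$ coordinates are missed by the sample. Without noise, ridge recovers them from the differences between near-duplicates, and $g(0)=1$. If the perturbation is much smaller than the noise, these differences are useless, and $g(c)$ is at most about $1-1/e$.

The next theorem says that no unit-norm problem is more fragile than this one.

**Theorem 5.1** (Stable share of the ridge gain). *For every unit-norm feature law, every $d$ and $n$, and every $c>0$,*

$$g(c)\ge\Big(1-\frac1e\Big)\big(1-4c^{1/3}\big)\,g(0).$$

The bound is multiplicative, so it remains informative when $g(0)$ is very small. Its main ingredient is an exponential moment bound on the spectrum of the posterior covariance (Lemma B.1). A direction can be valuable and still unlearned only if the sample has been unlucky, and the lemma limits how many such directions there can be.

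We now turn to how much of the gain depth can recover.

## 6 Deep Transformers versus Ridge

### 6.1 Bounded signal-to-noise ratio

**Proposition 6.1** (Uniform approximation of ridge). *For every unit-norm problem and every integer $k\ge1$, there is an estimator $\hat w=B(X)b$ with*

$$\mathcal G(\hat w)\ge\Big(1-\frac{K(1+\nu)^{3/2}}{\sqrt k}\Big)\,g(c).$$

*It is computed exactly by a transformer with $k+2$ layers, two heads and width $2d+2$. With unrestricted width and heads, $\lceil\log_2k\rceil+3$ layers suffice.*

The depth does not depend on $d$, $n$ or the feature law. The bound holds in expectation, so it includes the rare prompts on which the underlying iteration is unstable.

### 6.2 A hard family

Let $k_L=(3^L-1)/2$, and for $n\ge2$ let

$$\Psi_{n,k}=\sum_{j=0}^{k}\binom nj(n-1)^{-j}.$$

**Proposition 6.2** (Obstruction at every depth). *Let $n\ge2$, $L\ge1$ and $\varepsilon>0$. There is a unit-norm problem with $d=n$, $C=I/d$, Gaussian $w$ and Gaussian noise of fixed variance, such that*

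$$g(c)\ge1-\varepsilon\qquad\text{and}\qquad\sup_{f\in\mathcal T_L}\mathcal G(f)\le1-\frac1{\Psi_{n,k_L}}+\varepsilon .$$

For $L=1$, the quantity $1-1/\Psi_{n,k_L}$ equals $n/(2n-1)$. Extra heads and width therefore do not improve the unit-norm constant of Theorem 4.1. For every $L$, it is at most $1-(1-1/n)^n$.

The example of Section 5 is not enough by itself, because a transformer with huge weights might amplify the perturbation. We prevent this by mixing in a small proportion of uniformly distributed features, on which such amplification would incur a huge loss.

### 6.3 The guarantee of depth

**Theorem 6.3** (Depth raises the guarantee from $1/2$ to $1-1/e$). *We have $\rho_1=1/2$. For every $L\ge1$,*

$$1-\frac1e-K\,2^{-L/11}\ \le\ \rho_L\ \le\ 1-\Big(\sum_{j=0}^{k_L}\frac1{j!}\Big)^{-1}\ <\ 1-\frac1e .$$

*In particular, $\rho_L\to1-1/e$. With only two heads and width $2d+2$, the guarantee is at least $1-1/e-KL^{-1/11}$.*

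The order of limits matters. On any one problem, or uniformly over bounded $\nu$, depth closes the gap to ridge. If the depth is fixed first, there is always a problem on which the transformer misses more than a fraction $1/e$ of the ridge gain. The limiting guarantee is reached by approximating ridge with a penalty that is never allowed below a depth-dependent floor.

## 7 LIMITATIONS AND FUTURE WORK

Our results concern the best weights for a known problem, and say nothing about training. The deep guarantees assume unit-norm features, so they cover ReLU random features only after normalization. Under task-varying noise, the benchmark is ridge tuned to the mean noise variance.

The obstruction is a high-signal phenomenon: by Proposition 6.1, it requires $\nu$ to grow exponentially with $L$. Its proof uses the polynomial form of linear attention and does not cover softmax or normalization layers.

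We determine $\rho_1$ and $\lim_L\rho_L$, but not the values in between. For example, we know only that $1/2\le\rho_2\le41/65$. The exponent $1/11$ is not optimized. The upper bound applies to single-head stacks of width $d+1$, but we have not shown that they reach $1-1/e$.

---

**Organization and notation.** Appendices A, B and C prove the results of Sections 4, 5 and 6, respectively. Throughout, $a:=1+c$. We write $\kappa_1,\dots,\kappa_n$ for the eigenvalues of the Gram matrix $(x_i^\top x_j)_{i,j\le n}$, whose nonzero eigenvalues are those of $S$. Other symbols introduced in an appendix are local to it.

## A Proofs for Section 4

*Proof of Theorem 4.1.*

*Step 1: ridge dominates in every direction.* We have $\mathbb E[wb^\top]=nC$. By (2),

$$\mathbb E[bb^\top]=n(n-1)C^2+n\,\mathbb E[\|x\|^2xx^\top]+cnC\preceq nCB^{-1}.$$

Since $B$ commutes with $C$, this and (1) give

$$\mathbb E\Pi_c\preceq\mathbb E[(w-Bb)(w-Bb)^\top]\preceq I-nCB. \tag{3}$$

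Taking the trace against $C$ proves $g_1\le\mathcal G(Bb)\le g(c)$.

Work in an eigenbasis of $C$, and put

$$\theta=\frac mn,\qquad s_i=\frac{n\lambda_i}a,\qquad \ell_i=(nCB)_{ii}=\frac{s_i}{1+\theta s_i},\qquad\delta_i=(\mathbb EA_c)_{ii}-\ell_i .$$

By (3) and $A_c\preceq I$, we have $0\le\delta_i\le1-\ell_i$. Moreover,

$$\frac na\,g_1=\sum_is_i\ell_i,\qquad\frac na\,\big(g(c)-g_1\big)=\sum_is_i\delta_i .$$

*Step 2: the degrees-of-freedom budget.* Since $\mathbb E\sum_j\kappa_j=n$, Jensen's inequality gives

$$\mathbb E\operatorname{Tr}A_c=\mathbb E\sum_{j=1}^n\frac{\kappa_j}{\kappa_j+c}\le\frac na=\sum_is_i .$$

Therefore

$$\sum_i\delta_i\le\sum_i(s_i-\ell_i)=\theta\sum_is_i\ell_i. \tag{4}$$

*Step 3: allocating the budget.* Let $\alpha=1/(1+\theta)$. Multiplying out verifies that

$$(s_i-\alpha)(1-\ell_i)=\theta(1-\alpha)s_i\ell_i-\frac{\alpha(s_i-1)^2}{1+\theta s_i}.$$

It follows that $(s_i-\alpha)\delta_i\le\theta(1-\alpha)s_i\ell_i$. Here we use $\delta_i\le1-\ell_i$ when $s_i\ge\alpha$, and $\delta_i\ge0$ otherwise. Summing over $i$ and adding $\alpha$ times (4) gives

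$$\sum_is_i\delta_i\le\theta\sum_is_i\ell_i .$$

Thus $g(c)\le(1+\theta)g_1$, which is the claim.

*Step 4: sharpness.* Take $d=n$ and $x=Ru$. Here $u$ is uniform on the unit sphere, and $R>0$ is independent of $u$ with $\mathbb ER^2=1$ and $\mathbb ER^4=1+\beta/n$. For $\beta=2$, the law $\mathcal N(0,I/n)$ is of this form.

Then (2) is an equality, so $B=\mathbb E[wb^\top]\,\mathbb E[bb^\top]^{-1}$ is the best fixed map. Its gain is $g_1=n/(m+na)$. As $c\to0$, this tends to $n/(2n-1+\beta)$. Meanwhile $g(c)\to1$, because $S$ is almost surely invertible. □

## B Proofs for Section 5

The features in this appendix have unit norm. For $0\le j\le n$, define

$$\Pi^{(j)}=c\Big(cI+\sum_{i\le j}x_ix_i^\top\Big)^{-1},\qquad H_j=(\Pi^{(j)})^{1/2}C(\Pi^{(j)})^{1/2}.$$

For $j\ge1$, let $q_j=x_j^\top\Pi^{(j-1)}x_j\in[0,1]$. The Sherman–Morrison formula reads

$$\Pi^{(j)}=\Pi^{(j-1)}-\frac{\Pi^{(j-1)}x_jx_j^\top\Pi^{(j-1)}}{c+q_j}. \tag{5}$$

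We have $\mathbb Eq_j=\mathbb E\operatorname{Tr}H_{j-1}\ge\mathbb E\operatorname{Tr}H_n=1-g(c)$. Hence

$$\Theta:=\sum_{j=1}^n\mathbb E[1-q_j]\le n\,g(c). \tag{6}$$

### B.1 An exponential potential

**Lemma B.1.** $\ \mathbb E\operatorname{Tr}\big(e^{nH_n/a}-I\big)\le(n-\Theta)/a.$

*Proof.* Let $\phi_j(h)=e^{jh/a}-1$. On $[0,\infty)$ this function is convex and nonnegative, and it vanishes at zero.

Condition on $x_1,\dots,x_{j-1}$. Write $\Pi=\Pi^{(j-1)}$, $H=H_{j-1}$ and $z=\Pi^{1/2}x_j$. Then $\|z\|^2=q_j$, and the conditional mean of $zz^\top$ is $H$. Let

$$J=\Big(I-\frac{zz^\top}{c+q_j}\Big)^{1/2}.$$

By (5), $\Pi^{(j)}=\Pi^{1/2}J^2\Pi^{1/2}$. So $H_j$ has the same eigenvalues as $JHJ$.

For a unit vector $v$, the spectral measure of $H$ at $Jv$ has mass $\|Jv\|^2\le1$. Placing the missing mass at zero and applying Jensen's inequality gives

$$\phi_j(v^\top JHJv)\le v^\top J\phi_j(H)Jv .$$

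Sum over an eigenbasis of $JHJ$ and use $c+q_j\le a$:

$$\operatorname{Tr}\phi_j(H_j)\le\operatorname{Tr}\big(\phi_j(H)J^2\big)\le\operatorname{Tr}\phi_j(H)-\frac{z^\top\phi_j(H)z}{a}.$$

The conditional mean of the right side is $\operatorname{Tr}[\phi_j(H)(I-H/a)]$. Since $1-h/a\le e^{-h/a}$, we have $\phi_j(h)(1-h/a)\le\phi_{j-1}(h)+h/a$. Therefore

$$\mathbb E\operatorname{Tr}\phi_j(H_j)\le\mathbb E\operatorname{Tr}\phi_{j-1}(H_{j-1})+\frac{\mathbb Eq_j}{a}.$$

Summing over $j$, with $\phi_0=0$, proves the lemma. □

### B.2 Counting small eigenvalues

**Lemma B.2.** *If $c\le t<1$, then almost surely*

$$\#\{j:\kappa_j\le t^2\}\le\frac{1+t}{(1-t)^2}\sum_{j=1}^n(1-q_j).$$

*Proof.* Define $\tilde\Pi^{(j)}$ and $\tilde q_j$ as above, with $t$ in place of $c$. Since $t\ge c$, we have $q_j\le\tilde q_j\le1$. By (5),

$$\operatorname{Tr}\big(\tilde\Pi^{(j-1)}-\tilde\Pi^{(j)}\big)=\frac{\|\tilde\Pi^{(j-1)}x_j\|^2}{t+\tilde q_j}\ge\frac{\tilde q_j^2}{t+\tilde q_j}\ge\frac1{1+t}-(1-q_j).$$

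The first inequality is Cauchy–Schwarz. The second holds because $q\mapsto q^2/(t+q)$ has derivative in $[0,1]$. Summing over $j$ gives

$$\sum_j\frac{\kappa_j}{\kappa_j+t}\ge\frac n{1+t}-\sum_j(1-q_j).$$

Now use $\sum_j\kappa_j=n$ and the identity

$$\frac{\kappa}{\kappa+t}=\frac1{1+t}+\frac{t(\kappa-1)}{(1+t)^2}-\frac{t(\kappa-1)^2}{(\kappa+t)(1+t)^2}.$$

We obtain

$$\sum_j\frac{t(\kappa_j-1)^2}{(\kappa_j+t)(1+t)^2}\le\sum_j(1-q_j).$$

Every term on the left is nonnegative. Each term with $\kappa_j\le t^2$ is at least $(1-t)^2/(1+t)$. □

### B.3 Proof of Theorem 5.1

We may assume $c<1$. Put $t=c^{1/3}$, $g=g(c)$ and $\alpha=1/(e-1)$.

*Step 1: splitting the spectrum.* Let $E_{\rm lo}$ and $E_{\rm hi}$ be the spectral projectors of $S$ for $(0,t^2]$ and $(t^2,\infty)$. They commute with $\Pi_c$, and

$$A_0-A_c=\Pi_cE_{\rm lo}+\Pi_cE_{\rm hi}.$$

Comparing eigenvalues shows that $\Pi_cE_{\rm hi}\preceq(c/t^2)A_c=tA_c$. Hence

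$$g(0)-g\le tg+\mathbb E\operatorname{Tr}(E_{\rm lo}H_n). \tag{7}$$

*Step 2: the large eigenvalues of $H_n$.* Let $U=nH_n/a$, so that $\mathbb E\operatorname{Tr}U=n(1-g)/a$. The tangent bounds $e^s\ge1+s$ and $e^s\ge es$ combine to give

$$e^s-1\ge s+(e-1)(s-\alpha)_+ .$$

Lemma B.1 therefore yields

$$\mathbb E\operatorname{Tr}(U-\alpha I)_+\le\alpha\Big(\frac{n-\Theta}a-\frac{n(1-g)}a\Big)=\frac{\alpha(ng-\Theta)}a .$$

*Step 3: combining the bounds.* Since $U\preceq\alpha I+(U-\alpha I)_+$,

$$\operatorname{Tr}(E_{\rm lo}U)\le\alpha\operatorname{rank}E_{\rm lo}+\operatorname{Tr}(U-\alpha I)_+ .$$

Set $\chi=a(1+t)/(1-t)^2\ge1$. Lemma B.2, Step 2 and (6) give

$$n\,\mathbb E\operatorname{Tr}(E_{\rm lo}H_n)\le\alpha\big(\chi\Theta+ng-\Theta\big)\le\alpha\chi\,ng .$$

Because $a=1+t^3$, both $\chi$ and $1+t$ are at most $(1-t)^{-4}$. Substituting into (7),

$$g(0)\le(1+t+\alpha\chi)\,g\le\frac e{e-1}\,(1-t)^{-4}g .$$

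The theorem follows from $(1-t)^4\ge1-4t$. □

## C Proofs for Section 6

### C.1 Dimension-free moment bounds

Consider a unit-norm problem. Define the commuting deterministic matrices

$$V=\frac{nC}a,\qquad N=(I+V)^{-1},\qquad\Lambda=VN=I-N,\qquad W=V\Lambda .$$

Put $\omega=\operatorname{Tr}W$ and $\eta=c/a=1/(1+\nu)$. Note that $\Lambda\preceq I$ and $\Lambda^2\preceq W$. Condition (2) holds with $\beta=1$, so (3) gives

$$\mathbb E\Pi_c\preceq N,\qquad g(c)\ge\operatorname{Tr}(C\Lambda)=\frac{a\omega}n. \tag{8}$$

Let $z_j=N^{1/2}x_j/\sqrt a$, $Y_j=z_jz_j^\top$ and $\tilde S=\sum_jY_j$. Then $\|z_j\|\le1$ and $\mathbb EY_j=\Lambda/n$. The preconditioned ridge matrix is

$$T=\frac1aN^{1/2}(S+cI)N^{1/2}=\tilde S+\eta(I-\Lambda).$$

**Lemma C.1.** *The following bounds hold.*

1. $\mathbb ET^{-1}\preceq I/\eta$.
2. $\mathbb ET^p\preceq(5p)^pI$ *for every integer* $p\ge1$.
3. $\mathbb E\|(T-\eta I)(T-I)\|_F^2\le K\omega$.

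*Proof. Item 1.* We have $T^{-1}=\eta^{-1}N^{-1/2}\Pi_cN^{-1/2}$. Apply (8).

*Item 2.* Let $\mathcal H_p$ be the space of square-integrable $\mathbb R^d$-valued functions of $(x_1,\dots,x_n)$ that are sums of functions of at most $p$ samples. Let $\mathbb E_j$ integrate out $x_j$, and let $f\in\mathcal H_p$.

Since $\mathbb E_jf$ is independent of $z_j$,

$$\sum_j\mathbb E(z_j^\top\mathbb E_jf)^2\le\frac1n\sum_j\mathbb E\|\mathbb E_jf\|^2\le\mathbb E\|f\|^2 .$$

The orthogonal Hoeffding decomposition $f=\sum_{|J|\le p}f_J$ (Efron & Stein, 1981) satisfies $f-\mathbb E_jf=\sum_{J\ni j}f_J$. Hence

$$\sum_j\mathbb E\big(z_j^\top(f-\mathbb E_jf)\big)^2\le\sum_j\mathbb E\|f-\mathbb E_jf\|^2\le p\,\mathbb E\|f\|^2 .$$

The triangle inequality and $T\preceq\tilde S+I$ now give

$$\mathbb E[f^\top Tf]\le\big((1+\sqrt p)^2+1\big)\mathbb E\|f\|^2\le5p\,\mathbb E\|f\|^2 .$$

So the compression $T_p$ of multiplication by $T$ to $\mathcal H_p$ is a positive operator of norm at most $5p$. For a constant vector $v$, we have $T^jv\in\mathcal H_j$ for every $j$. Thus $T^pv=T_p^pv$, and $v^\top\mathbb E[T^p]v\le(5p)^p\|v\|^2$.

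*Item 3.* Let $\pi_j=x_j^\top\Lambda x_j/a\in[0,1]$. Then $\|z_j\|^2=1/a-\pi_j$ and $\sum_j\mathbb E\pi_j=\omega$. Since $T-\eta I=\tilde S-\eta\Lambda$ and $T-I=\tilde S-I/a-\eta\Lambda$,

$$(T-\eta I)(T-I)=\sum_{i\ne j}Y_iY_j-\sum_j\pi_jY_j-\eta\tilde S\Lambda-\eta\Lambda(T-I).$$

We bound the mean squared Frobenius norm of each of the four terms.

For the first term, expand into products $\mathbb E\langle Y_iY_j,Y_{i'}Y_{j'}\rangle$. Condition on the shared samples and apply Cauchy–Schwarz. There are three cases.

- With no shared index, there are at most $n^4$ products, each equal to $\operatorname{Tr}\Lambda^4/n^4$.
- With one shared index, there are at most $4n^3$, each at most $\mathbb E\|Y_1\Lambda/n\|_F^2\le\operatorname{Tr}\Lambda^3/n^3$.
- With two shared indices, there are at most $2n^2$, each at most $\mathbb E(z_1^\top z_2)^2=\operatorname{Tr}\Lambda^2/n^2$.

The total is at most $7\operatorname{Tr}\Lambda^2\le7\omega$.

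For the second term,

$$\sum_{i,j}\mathbb E\big[\pi_i\pi_j(z_i^\top z_j)^2\big]\le\sum_j\mathbb E\big[\pi_j(1+z_j^\top\Lambda z_j)\big]\le2\omega .$$

Finally, $\mathbb E\tilde S^2\preceq\Lambda+\Lambda^2\preceq2I$, and $\mathbb E(T-I)^2\preceq KI$ by item 2. So the last two terms contribute at most $K\operatorname{Tr}\Lambda^2\le K\omega$. □

### C.2 Proof of Proposition 6.1

*Step 1: the iteration.* Let $t_0=1$, and let $t_l=240k\sin^2\frac{l\pi}{2k+1}$ for $1\le l\le k$. Starting from $v_0=0$, set

$$v_{l+1}=v_l+\frac{N}{a\,t_l}\big(b-(S+cI)v_l\big),\qquad l=0,\dots,k, \tag{9}$$

and take $\hat w=v_{k+1}$. Define

$$u(t)=\prod_{l=1}^k\Big(1-\frac t{t_l}\Big),\qquad r(t)=(1-t)u(t),\qquad R=r(T).$$

Then $\hat w_c-\hat w=N^{1/2}RN^{-1/2}\hat w_c$. By (1) and (8),

$$\mathcal E:=1-\frac{\mathcal G(\hat w)}{g(c)}\le\frac1\omega\,\mathbb E\big\|\Lambda^{1/2}RN^{-1/2}A_c^{1/2}\big\|_F^2 .$$

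*Step 2: reduction to a scalar integral.* Define a probability measure $\mu$ on $(0,\infty)$ by

$$\int\varphi\,d\mu=\frac1\omega\,\mathbb E\operatorname{Tr}\big(W\varphi(T)\big).$$

Lemma C.1 gives $\int t^{-1}d\mu\le1/\eta$ and $\int t^p\,d\mu\le(5p)^p$.

Split $N^{-1/2}=W^{1/2}+N^{1/2}$. For the first part, use $A_c\preceq I$ and $\Lambda\preceq I$. For the second, use $A_c\preceq S/c$, which gives $N^{1/2}A_cN^{1/2}\preceq\tilde S/\eta$. We obtain

$$\mathcal E\le2\int r^2d\mu+\frac2{\eta\omega}\,\mathbb E\operatorname{Tr}(\Lambda R\tilde SR).$$

Now substitute $\tilde S=(T-\eta I)+\eta\Lambda$. For the $\Lambda$ part,

$$\operatorname{Tr}(\Lambda R\Lambda R)\le\|\Lambda R\|_F^2\le\operatorname{Tr}(WR^2).$$

For the other part, Cauchy–Schwarz and Lemma C.1(3) give

$$\begin{aligned}\mathbb E\operatorname{Tr}\big(\Lambda R^2(T-\eta I)\big)&\le\Big(\mathbb E\|\Lambda(T-I)u(T)^2\|_F^2\Big)^{1/2}\Big(\mathbb E\|(T-I)(T-\eta I)\|_F^2\Big)^{1/2}\\&\le K\omega\Big(\int(1-t)^2u^4\,d\mu\Big)^{1/2}.\end{aligned}$$

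Hence

$$\mathcal E\le4\mathcal I+\frac K\eta\sqrt{\mathcal I},\qquad\mathcal I:=\int(1-t)^2\max(u^2,u^4)\,d\mu. \tag{10}$$

*Step 3: the polynomial.* We use the classical identities

$$u(240k\sin^2\vartheta)=\frac{\sin((2k+1)\vartheta)}{(2k+1)\sin\vartheta},\qquad\prod_{l=1}^k\sin^2\frac{l\pi}{2k+1}=\frac{2k+1}{4^k}.$$

The first gives $u(t)^2\le\min\{1,60/(kt)\}$ on $(0,240k]$. The second gives $|u(t)|\le\prod_l(t/t_l)\le(t/(60k))^k$ for $t>240k$. Therefore

$$\mathcal I\le\frac{60}k\int(t^{-1}+t)\,d\mu+\frac{\int t^{4k+2}d\mu}{(60k)^{4k}}\le\frac{60}k\Big(\frac1\eta+5\Big)+\frac{(30k)^{4k+2}}{(60k)^{4k}}\le\frac K{\eta k}.$$

By (10), $\mathcal E\le K\eta^{-3/2}k^{-1/2}$, which is the stated bound.

*Step 4: two heads and width $2d+2$.* Let $G=ZMZ^\top/n$. A head adds $PGQz$ to each token $z$. Use tokens $z=(x,y,1,v)$, where $v$ is common to all tokens and starts at zero.

- With $Qz=(-v,1,0,0)$, the $x$-block of $GQz$ is $(b-Sv)/n$.
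- With $Qz=(0,0,1,0)$, the $v$-block of $GQz$ is $v$.

Both maps $Q$ are linear, because the token has a constant coordinate. Let the two matrices $P$ write these blocks into $v$, with multipliers $nN/(at_l)$ and $-cN/(at_l)$. The layer then performs one step of (9).

In a final layer, take $Qz=(0,0,0,x)$. The constant coordinate of $GQz$ is then $v^\top x$, and $P$ writes it into the label coordinate. The query label started at zero, so the output is $\hat w^\top x_{n+1}$. This uses $k+2$ layers.

*Step 5: logarithmic depth.* We can write

$$\hat w=a^{-1}N^{1/2}\psi(T)N^{1/2}b,$$

where $\psi(t)=(1-r(t))/t$ is a polynomial of degree $k$. A head with rank-one $P$ and $Q$ can add any multiple of $G_{ij}z_l$ to any coordinate. With a constant coordinate and enough heads, one layer can therefore do either of two things:

- write affine functions of $(S,b)$ into fresh coordinates, common to all tokens;
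- write sums of products of a common coordinate with another coordinate.

One layer stores $T$ and $b$. Next, $\lceil\log_2k\rceil$ layers produce $T^2,\dots,T^k$ by repeatedly doubling the list of stored powers. One more layer forms $\hat w$, and a last one forms $\hat w^\top x_{n+1}$. □

### C.3 Proof of Proposition 6.2

Let $d=n$, $w\sim\mathcal N(0,I)$ and $\epsilon_i\sim\mathcal N(0,1)$. Write $k=k_L$, $\Psi=\Psi_{n,k}$ and $y^*=w^\top x_{n+1}$.

*Step 1: a finite-dimensional space containing $\mathcal T_L$.* Let $\tilde Z$ have columns $(x_i,y_i,1)$ and $(x_{n+1},0,1)$, and let $\Gamma=\tilde ZM\tilde Z^\top/n$. After $l$ layers, the state is $E_l\tilde Z$, where $E_0$ is constant and

$$E_{l+1}=E_l+\sum_hP_hE_l\Gamma E_l^\top Q_hE_l .$$

By induction, the entries of $E_l$ are polynomials in $\Gamma$ of degree at most $(3^l-1)/2$.

Let $\mathcal P$ be the space of polynomials of degree at most $k$ in $\Gamma$, with coefficients affine in $x_{n+1}$. We regard them as functions of $n+1$ unit vectors and $n$ real labels. Then $\mathcal P$ is finite-dimensional and contains $\mathcal T_L$. Each $f\in\mathcal P$ is a sum of terms that involve the query and at most $k$ demonstrations.

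*Step 2: noiseless one-hot features.* Let the features be uniform on $\{\pm e_1,\dots,\pm e_n\}$, and let $\sigma=0$. Fix $f\in\mathcal P$, condition on the query, and put

$$h=\mathbb E[fy^*\mid x_1,\dots,x_n].$$

Since $y^*$ has conditional variance one, Cauchy–Schwarz gives

$$\mathbb E[(y^*-f)^2\mid x_1,\dots,x_n]\ge(1-h)^2 .$$

The function $h$ is a sum of functions of at most $k$ demonstration features. It vanishes when no demonstration equals $\pm x_{n+1}$, because the labels are then independent of $y^*$.

Define $\zeta_i$ by

$$1+\zeta_i=\frac{\mathbf 1\{x_i\ne\pm x_{n+1}\}}{1-1/n}.$$

The $\zeta_i$ are independent and centered, with variance $1/(n-1)$. The products $\zeta_J=\prod_{i\in J}\zeta_i$ are mutually orthogonal, and those with $|J|>k$ are orthogonal to $1-h$. Hence

$$1=\mathbb E\Big[(1-h)\prod_i(1+\zeta_i)\Big]=\mathbb E\Big[(1-h)\sum_{|J|\le k}\zeta_J\Big]\le\sqrt{\Psi\;\mathbb E(1-h)^2}.$$

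Thus $\mathbb E(y^*-f)^2\ge1/\Psi$ for every $f\in\mathcal P$.

*Step 3: the perturbed problem.* Choose $p\in(0,1)$ with $(1-p)^{n+1}\ge1-\varepsilon/2$. Draw each feature independently as follows.

- With probability $p$, it is uniform on the unit sphere.
- Otherwise it is $(v+\delta\xi)/\|v+\delta\xi\|$, where $v$ is uniform on $\{\pm e_i\}$ and $\xi\sim\mathcal N(0,I)$.

This law is invariant under signed permutations, so $C=I/d$. Set $\sigma^2=c$. For $\delta,c\ge0$, define

$$F(\delta,c)=\sup_{f\in\mathcal P}\mathcal G(f)=\sup_{f\in\mathcal P}\big\{2\,\mathbb E[fy^*]-\mathbb E[f^2]\big\}.$$

At $(0,0)$, keep only the loss on the event that all $n+1$ features are one-hot. Step 2 then gives

$$F(0,0)\le1-\frac{(1-p)^{n+1}}\Psi\le1-\frac1\Psi+\frac\varepsilon2 .$$

*Step 4: continuity.* Let $\Phi$ be a vector of basis functions for $\mathcal P$. By dominated convergence, $\mathbb E[\Phi\Phi^\top]$ and $\mathbb E[\Phi y^*]$ are continuous in $(\delta,c)$.

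At $(0,0)$, all features are drawn from the uniform component with probability $p^{n+1}>0$. On that event the square design matrix is almost surely invertible, so the labels have a positive conditional density on $\mathbb R^n$. The data law therefore has full support, and $\mathbb E[\Phi\Phi^\top]$ is positive definite. It follows that

$$F=\mathbb E[\Phi y^*]^\top\,\mathbb E[\Phi\Phi^\top]^{-1}\,\mathbb E[\Phi y^*]$$

is continuous at $(0,0)$. So there is $\delta_0>0$ such that $F\le1-1/\Psi+\varepsilon$ on $[0,\delta_0]^2$.

Take $\delta=\delta_0$. The feature law now has a density on the sphere, so $S$ is almost surely invertible and $g(0)=1$. Finally, choose $c\in(0,\delta_0]$ with $g(c)\ge1-\varepsilon$. □

### C.4 Proof of Theorem 6.3

*Upper bound.* Letting $\varepsilon\to0$ in Proposition 6.2 gives $\rho_L\le1-1/\Psi_{n,k_L}$ for every $n\ge2$. As $n\to\infty$,

$$\Psi_{n,k_L}\to\sum_{j\le k_L}\frac1{j!}<e .$$

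For $L=1$, this gives $\rho_1\le1/2$. Theorem 4.1 with $\beta=0$ gives the reverse inequality.

*Lower bound.* Fix $k\ge1$. Put $c_*=k^{-3/11}$ and $c'=\max(c,c_*)$, and use the estimator of Proposition 6.1 designed for noise variance $c'$.

This estimator has the form $B(X)b$, so its gain is nonincreasing in the true noise variance. Since $c\le c'$ and $1+1/c'\le2k^{3/11}$,

$$\mathcal G(\hat w)\ge\big(1-Kk^{-1/11}\big)\,g(c').$$

If $c\ge c_*$, then $g(c')=g(c)$. Otherwise, Theorem 5.1 and $g(0)\ge g(c)$ give

$$g(c')\ge\Big(1-\frac1e\Big)\big(1-4k^{-1/11}\big)\,g(c).$$

In both cases, $\mathcal G(\hat w)/g(c)\ge1-1/e-Kk^{-1/11}$ once $k$ exceeds an absolute constant.

Take $k=2^{L-3}$ for unrestricted width and heads. Take $k=L-2$ for two heads and width $2d+2$. The remaining bounded values of $L$ are covered by enlarging $K$, since the zero predictor has gain zero. □
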